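\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent\textit{Proof}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Structurally Stable Chattering at the Corners of a Controlled Sweeping Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a corner of the sweeping set can force every optimal control to switch infinitely often, and that small changes of the data do not remove this behaviour. For each corner in $R^4$ formed by four walls whose normals have a positive, diagonally dominant Gram matrix, we construct a free end point problem with this property. Its dynamics are independent of time and state, and the property persists under all small smooth perturbations, including nonlinear and time dependent ones. We also determine how complicated the switching can be for a fixed polyhedron with linearly independent active normals and a constant compact convex velocity set. Switching times accumulating to an order less than the dimension always suffice, and every finite order is needed in some dimension. Finitely many switchings suffice if at most two walls meet or if all walls are orthogonal.
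\end{abstract}

\section{Introduction}

Necessary conditions are by now well developed for the optimal control of Moreau's sweeping process \cite{Mo},
\begin{equation}\label{SP}
\dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\quad u(t)\in U.
\end{equation}
Maximum principles for smooth sets were obtained in \cite{AC} and \cite{PFS19}. De Pinho, Ferreira and Smirnov \cite{PFS} treated sets with corners,
\begin{equation}\label{setC}
C(t)=\{x\in R^n:\ \psi^i(t,x)\le0,\ i=1,\ldots,I\},
\end{equation}
assuming that the Gram matrix of the nearly active gradients has nonnegative entries and is diagonally dominant. The sign restriction is absent from \cite{NZ} and \cite{CZ}, free end times are covered in \cite{BRB}, and other approaches can be found in \cite{CMN} and \cite{HP}.

The purpose of a maximum principle is to identify the optimal control. For linear time optimal problems in general position, it yields a control with finitely many switchings \cite{PBGM}. The paper \cite{PFS} ends with an example in this spirit. A linear system is confined to the intersection of two balls, and the control is found by following the adjoint backwards through a finite list of arcs. We ask whether such a finite list can be expected for sets with corners, at least after an arbitrarily small change of the data.

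The answer is negative, already for the free end point problem
$$
(P)\left\{\begin{array}{l}
\mbox{Minimize }\ \phi(x(T))\\[1mm]
\mbox{over solutions $(x,u)$ of \eqref{SP} on $[0,T]$ with } x(0)=x_0.
\end{array}\right.
$$
Take any cone in $R^4$ bounded by four hyperplanes whose normals satisfy the sign and dominance conditions of \cite{PFS}, no two being orthogonal. Our main result, Theorem \ref{main}, provides a problem $(P)$ on this cone, with $U=[0,1]^2$, $f=f(u)$ affine and $\phi$ convex quadratic, that has the following property. \emph{Every problem whose data $f,\phi$ are $C^1$-close, $\psi^i$ are $C^2$-close, and $x_0$ is close to those of this one has a solution, and all its optimal controls switch infinitely often.} The perturbed data may be nonlinear and may depend on time. For time independent perturbations there is a version with one control, a free final time and the corner as initial point (Corollary \ref{scalar}).

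We complement this with a structure theorem for a fixed polyhedron with linearly independent active normals and a constant compact convex velocity set (Theorem \ref{structure}). If at most $J$ walls meet at a point, controls whose switching set has empty $J$-th derived set suffice. Finitely many switchings suffice if $J\le2$, or if all walls are orthogonal. On the other hand, accumulation of order $k$ is unavoidable in a problem in $R^{9k}$ (Theorem \ref{iterated}). We do not claim that these higher order examples are stable, and we leave open whether three walls can force chattering when the data are constant.

Chattering was discovered by Fuller \cite{Fu}. For smooth systems, chattering \emph{extremals} that survive perturbations were found by Kupka \cite{Ku} and by Zelikin and Borisov \cite{ZB}. Agrachev \cite{Ag} stressed the difficulty of proving that they are optimal. Boarotto and Sigalotti \cite{BS} bounded the order of accumulation for generic single input systems, and Theorem \ref{structure} is a statement of the same kind. Chattering also arises from state constraints of high order \cite{Ro,Wa} and in Finsler geometry \cite{LZ}. Those mechanisms need state dependent data. In our reference problem the vector fields are constant, and without the walls a constant control would be optimal. The closest phenomenon known to us is the optimal spiral of Liang and Hasenbein \cite{LH}, in a large deviations problem with oblique reflection and rotationally symmetric data. Here the reflection is normal and no symmetry is required.

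The proof uses two classical tools, semipermeable surfaces in the sense of Isaacs \cite{Is} and the invariant manifold theorem. We confine the reachable set by two surfaces, each perpendicular to one wall. A trajectory that ends on their common edge, traced backwards, must pass from one surface to the other at geometrically decreasing distances from the corner. The same surfaces prove global optimality.

Section \ref{Prel} contains the assumptions and the structure theorem. In section \ref{Fam} we define the family of problems and construct the surfaces. The main theorem is deduced in section \ref{Chat}. Section \ref{Ex} gives an explicit instance and the examples of higher order.

\section{Preliminaries}\label{Prel}

\noindent{\bf Notation}

The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We write $\|g\|_k$ for the supremum of the norms of $g$ and its derivatives up to order $k$. For a closed set $S\subset R$, $S'$ is the set of its accumulation points, $S^{(0)}=S$ and $S^{(k+1)}=(S^{(k)})'$.

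The active gradients in \eqref{setC} will always be linearly independent. Thus \eqref{SP} means that, almost everywhere,
$$\dot x=f(t,x,u)-\sum_i\xi_i\nabla_x\psi^i(t,x),\qquad \xi_i\ge0,\quad \psi^i\le 0,\quad \xi_i\psi^i=0 .$$
We call $\{\psi^i=0\}$ the $i$-th \emph{wall}, $y_i=-\psi^i(t,x)$ its \emph{slack}, and $\xi_i$ its \emph{reaction}.

\begin{definition}
A process is a pair $(x,u)$ satisfying \eqref{SP}, with $x$ absolutely continuous and $u$ measurable. The switching set $\Sigma(u)$ consists of the times having no neighbourhood in $[0,T]$ on which $u$ is a.e.\ constant. The control chatters if $\Sigma(u)$ is infinite.
\end{definition}

\noindent{\bf Assumptions on the corner}

Let $\bar C=\{x\in R^4:\langle n_i,x\rangle\ge0,\ i=1,\ldots,4\}$ and $G_{ij}=\langle n_i,n_j\rangle$. We consider two conditions.
\begin{itemize}
\item[A1:] $G_{ij}>0$ for all $i,j$, and $\sum_{j\ne i}G_{ij}<G_{ii}$ for all $i$.
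\item[A2:] The $n_i$ are linearly independent. They can be renumbered and multiplied by positive numbers so that, for some $\lambda\in\,]0,1[$, the vectors
$$p^A=n_2-n_4+\lambda(n_1-n_3),\qquad p^B=n_1-n_3+\lambda(n_2-n_4)$$
satisfy
$$\langle p^A,n_1\rangle=\langle p^B,n_2\rangle=0,\qquad \langle p^A,n_2\rangle>0,\qquad\langle p^B,n_1\rangle>0,$$
$$\langle p^A,n_j\rangle<0,\qquad\langle p^B,n_j\rangle<0\qquad(j=3,4).$$
\end{itemize}
Condition A1 is the sign and dominance requirement of \cite{PFS}, with right angles excluded. Our proofs use only A2. This also covers acute corners: for unit normals with $G_{12}\in\,]-1,0[$ and all other pairs orthogonal, A2 holds with $\lambda=-G_{12}$.

\begin{lemma}\label{geom}
A1 implies A2.
\end{lemma}
\begin{proof}
Dominance gives linear independence. Number the walls so that $G_{12}$ is the smallest off-diagonal entry. For $\lambda$ near $1$, let $c_1,c_2$ solve the nonsingular system
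\begin{equation}\label{csys}
\lambda(G_{11}c_1-G_{13})=G_{14}-G_{12}c_2,\qquad
\lambda(G_{22}c_2-G_{24})=G_{23}-G_{12}c_1 .
\end{equation}
First let $\lambda=1$. If $|c_1|\ge\max\{1,|c_2|\}$, then $G_{11}|c_1|\le(G_{12}+G_{13}+G_{14})|c_1|$, which is impossible. The same holds for $c_2$, so $|c_1|,|c_2|<1$. Hence both right hand sides in \eqref{csys} are positive, and
$$G_{11}c_1>G_{13}>0,\qquad G_{22}c_2>G_{24}>0 .$$
Dominance also gives $\langle c_1n_1+c_2n_2-n_3-n_4,n_j\rangle<0$ for $j=3,4$.

Now take $\lambda<1$ close to $1$ and form $p^A,p^B$ with $c_1n_1,c_2n_2$ in place of $n_1,n_2$. The equalities in A2 are \eqref{csys}, and the inequalities for $j=3,4$ hold by continuity. Finally,
$$\langle p^B,n_1\rangle=\langle p^B-\lambda p^A,n_1\rangle=(1-\lambda^2)(G_{11}c_1-G_{13})>0,$$
and likewise $\langle p^A,n_2\rangle>0$.
\end{proof}

Before constructing chattering controls, we bound the complexity that constant data can produce. The next result preserves both end points, so it applies to any cost and constraints that involve only $x(0)$ and $x(T)$.

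\begin{theorem}\label{structure}
Let $C\subset R^n$ be a fixed polyhedron with $I$ walls and linearly independent active normals, and suppose that at most $J$ walls meet at a point. Let $f=f(u)$ be continuous, with $f(U)$ compact and convex. Then for every process there is a process $(x,u)$ with the same end points such that $\Sigma(u)^{(J)}=\emptyset$. In particular, $\Sigma(u)$ is countable. Moreover,
\begin{itemize}
\item[{\bf(a)}] if $J\le2$, the process can be chosen with $\Sigma(u)$ finite;
\item[{\bf(b)}] if the normals are pairwise orthogonal, it can be chosen with at most $I$ switchings.
\end{itemize}
\end{theorem}
\begin{proof}
Replacing $U$ by $f(U)$, we may assume $f(u)=u$. Since $\dot x$ is a.e.\ orthogonal to the active normals, $|\dot x|\le|u|$. For arcs in $C$, the inclusion is equivalent to $\int_0^T\langle\dot x-u,w-x\rangle dt\ge0$ for all continuous $w:[0,T]\to C$. This is preserved when $x$ converges uniformly and $(\dot x,u)$ converges weakly in $L^2$. Hence, among the trajectories with the given end points, there is one, $x$, that minimizes $\int_0^T|\dot x|^2dt$.

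Let $\mathcal I(t)$ be the set of walls active at $x(t)$. We claim that
\begin{equation}\label{straight}
\mathcal I(t)\subset\mathcal I(a)\cap\mathcal I(b)\ \text{ for all }t\in[a,b]\quad\Longrightarrow\quad x\text{ is affine on }[a,b].
\end{equation}
Indeed, the mean of $\dot x-u$ over $[a,b]$ is then a nonnegative combination of inward normals of walls containing the segment $[x(a),x(b)]$. So the affine interpolant is a trajectory for the mean control, and \eqref{straight} follows from strict convexity of $|\cdot|^2$.

Let $S$ be the closed set of times near which $x$ is not affine. We show by induction that $\mathcal I(t)$ has at least $k+1$ elements if $t\in S^{(k)}$. For $k=0$ this follows from \eqref{straight}. If $k\ge1$, take $t_j\in S^{(k-1)}$ converging strictly monotonically to $t$. For large $j$, all walls active between $t$ and $t_j$ belong to $\mathcal I(t)$. If $\mathcal I(t_j)=\mathcal I(t)$, then \eqref{straight} contradicts $t_{j+1}\in S$. So $\mathcal I(t_j)$ is a proper subset of $\mathcal I(t)$, which completes the induction. Thus $S^{(J)}=\emptyset$ and $S$ is countable. On each open interval complementary to $S$, both $\dot x$ and $\mathcal I$ are constant, and we replace $u$ there by its mean. Then $\Sigma(u)\subset S$.

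(a) Now $S'$ is finite. Suppose that $S$ accumulates at $a$ from the right. Two walls, say 1 and 2, are active at $a$. Choose $b\in S$ slightly larger than $a$. By \eqref{straight}, the two walls are never active together on $]a,b]$, and we may assume $y_1(b)=0<y_2(b)$. Again by \eqref{straight}, each maximal interval of $]a,b]$ on which $y_1,y_2>0$ leads from one wall to the other.

Split $]a,b]$ into four blocks: $E_1$ and $E_2$, the times spent on walls 1 and 2; $E_+$, the crossings from 1 to 2; and $E_-$, the crossings from 2 to 1. The integrals of $(\dot y_1,\dot y_2)$ over these blocks have the forms
$$(0,\Delta_1),\qquad(\Delta_2,0),\qquad(p,-q),\qquad(-r,s),$$
where $p,q,r,s\ge0$, $\Delta_2+p=r$ and $\Delta_1+s-q=y_2(b)>0$.

A nonnegative combination of blocks has a duration, a mean velocity and a mean control in $U$. It defines a straight arc, which is a trajectory if it lies in $C$ and on the walls that react in the blocks used. Starting at $x(a)$, we use the following arcs.
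\begin{itemize}
\item If $s>q$, use $E_2+E_++\frac qsE_-$, which runs along wall 2. Then use $(1-\frac qs)E_-$, which ends at $(y_1,y_2)=(0,s-q)$. Finish with $E_1$.
\item If $s\le q$, put $\theta=(q-s)/\Delta_1\in[0,1[$. Use $E_2+E_++E_-+\theta E_1$, which stays on both walls. Finish with $(1-\theta)E_1$.
\end{itemize}
Each block is used with total weight one, so we reach $x(b)$ at time $b$. No other wall is met if $b-a$ is small. Accumulation from the left is removed by the same construction with time reversed. Finitely many such replacements prove (a).

(b) Take unit inward normals $n_i$ and put $z_i(t)=y_i(0)+\int_0^t\langle n_i,u\rangle ds$. The slacks decouple, and $y_i(T)=z_i(T)+\max\{0,-\min_{[0,T]}z_i\}$. The component of $x(T)-x(0)$ orthogonal to all normals depends only on $\int_0^Tu\,dt$. Choose a minimum point $\tau_i$ of each $z_i$, and replace $u$ by its means on the intervals into which the $\tau_i$ divide $[0,T]$. This preserves $\int_0^Tu\,dt$ and each $\min z_i$, hence also $x(T)$.
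\end{proof}

\section{A Family of Optimal Control Problems}\label{Fam}

In this section and the next we assume A2, with the normals numbered and scaled accordingly. Exchanging $A\leftrightarrow B$, $1\leftrightarrow2$ and $3\leftrightarrow4$ turns each definition or statement about the dynamics into a \emph{mirror} one, which we use without repeating it.

\medskip
\noindent{\bf The reference problem}

Let $y=\Lambda x=(\langle n_i,x\rangle)_{i=1}^4$, and let $g_j=\Lambda n_j$ be the $j$-th column of $G$. Put
$$\pi^A(y)=y_2-y_4+\lambda(y_1-y_3),\qquad\pi^B(y)=y_1-y_3+\lambda(y_2-y_4),$$
$$e^A=(0,1,0,1),\qquad e^B=(1,0,1,0).$$
Both forms vanish at $e^A$ and $e^B$, and $\pi^A(g_j)=\langle p^A,n_j\rangle$. By A2,
$$(1-\lambda^2)(G_{11}-G_{13})=\pi^B(g_1)-\lambda\pi^A(g_1)>0 .$$
So $G_{11}>G_{13}$, and similarly $G_{22}>G_{24}$. Define
$$\begin{array}{ll}
A=\kappa e^A-e^B-\delta g_1,\quad&\hat A=\kappa e^A-e^B+g_1/G_{11},\\[1mm]
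B=\kappa e^B-e^A-\delta g_2,&\hat B=\kappa e^B-e^A+g_2/G_{22}.
\end{array}$$
We fix $\delta>0$ small and $\kappa\ge2$ large, so that the components have the signs
\begin{equation}\label{signs}
A:\ (-,+,-,+),\qquad\hat A:\ (0,+,-,+),
\end{equation}
and the mirror signs for $B,\hat B$. The vector $\hat A$ is the velocity of sliding along wall 1 under the drift $A$. With $\tau=1/(1+\delta G_{11})\in\,]0,1[$ we have
\begin{equation}\label{cycle}
e^B+\tau A+(1-\tau)\hat A=\kappa e^A .
\end{equation}
Also $\pi^A(A)=0$ and $\pi^A(B)=-\delta\pi^A(g_2)<0$. Let $D=-G\nu$, where $\nu_1=\nu_2=\delta/2$ and $\nu_3=\nu_4>0$ is so small that
\begin{equation}\label{Dineq}
\pi^A(B)<\pi^A(D)<0,\qquad\pi^B(A)<\pi^B(D)<0 .
\end{equation}
The reference data are $U=[0,1]^2$ and
\begin{equation}\label{data}
\begin{array}{l}
\bar\psi^i(x)=-\langle n_i,x\rangle,\qquad\bar x_0=\Lambda^{-1}(1,1,2,2),\\[1mm]
\bar f(u)=\Lambda^{-1}\big(D+u_1(A-D)+u_2(B-D)\big),\\[1mm]
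\bar\phi(x)=(y_2-1)^2+y_1+y_3-\pi^A(y),\qquad y=\Lambda x .
\end{array}
\end{equation}
The controls $u^A=(1,0)$, $u^B=(0,1)$ and $(0,0)$ produce the drifts $A$, $B$ and $D$.

\medskip
\noindent{\bf The perturbed problems}

Consider data $f\in C^1(R\times R^4\times U)$, $\psi^i\in C^2(R\times R^4)$, $\phi\in C^1(R^4)$ and $x_0$ with
\begin{equation}\label{close}
\|f-\bar f\|_1+\sum_{i=1}^4\|\psi^i-\bar\psi^i\|_2+\|\phi-\bar\phi\|_1+|x_0-\bar x_0|<\varepsilon .
\end{equation}
Throughout, $\varepsilon$ is sufficiently small. The letter $c$ denotes positive constants depending only on the reference data. The symbol $o(1)$ denotes quantities tending to zero with $\varepsilon$, uniformly in the perturbed data and on bounded sets.

The slacks $y_i=-\psi^i(t,x)$ are global coordinates. In them, \eqref{SP} becomes
\begin{equation}\label{ysys}
\dot y=F(t,y,u)+\sum_{j=1}^4\xi_jN_j(t,y),\qquad y\ge0,\quad\xi\ge0,\quad\xi_jy_j=0,
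\end{equation}
where $F_i=-\partial_t\psi^i-\langle\nabla_x\psi^i,f\rangle$ and $(N_j)_i=\langle\nabla_x\psi^i,\nabla_x\psi^j\rangle$. The functions $F$ and $N_j$ are $C^1$, and they are uniformly $C^1$-close to $\Lambda\bar f$ and $g_j$. We write $z=(t,y)$ and regard $\phi$ as a function of $y$ at time $T$.

Almost everywhere $\langle\xi,\dot y\rangle=0$, and the matrix with columns $N_j$ is uniformly positive definite. Therefore $\xi$ and $\dot y$ are bounded by a constant depending only on the reference data.

\begin{lemma}\label{hold}
There is $T_1$, depending only on the reference data, such that the trajectory from $x_0$ with $u\equiv(0,0)$ satisfies $y(t)=0$ for all $t\ge T_1$.
\end{lemma}
\begin{proof}
The sets $C(t)$ are uniformly prox-regular and Lipschitz in $t$, and $f$ is bounded and Lipschitz. So the trajectory exists \cite{ET}. Let $V=\langle G^{-1}y,y\rangle$. Since $\langle y,\xi\rangle=0$ and $\xi$ is bounded,
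$$\dot V=2\langle y,\xi-\nu\rangle+O(\varepsilon)|y|\le-\langle\nu,y\rangle\le-c\sqrt V .$$
As $y(0)=(1,1,2,2)+o(1)$, the claim follows.
\end{proof}

We fix $T=T_1+3$. All processes from $x_0$ then remain in a fixed set $\Omega=[0,T]\times\{y\ge0,\ |y|\le R\}$, with $R\ge2$. In particular, the data may be changed at will outside a large ball, for instance to make $C(t)$ compact.

\medskip
\noindent{\bf Invariant surfaces and barriers}

Define vector fields on $R^5$ by
$$X^A=(1,F(\cdot,u^A)),\qquad Y^A=X^A+\xi^A\,(0,N_1),\qquad\xi^A=-\frac{F_1(\cdot,u^A)}{(N_1)_1}>0 .$$
They are $C^1$-close to $(1,A)$ and $(1,\hat A)$, and $Y^A$ is tangent to $\{y_1=0\}$. Consider the two subspaces
$$\Pi^A=\{y_1=y_3=0\},\qquad\Pi^B=\{y_2=y_4=0\}$$
of $R^5$. We use the coordinates $(t,a,b)=(t,y_2,y_2-y_4)$ on $\Pi^A$, and $(t,a,b)=(t,y_1,y_1-y_3)$ on $\Pi^B$.

Given $z\in R^5$, follow $X^A$, forwards or backwards, until $y_1=0$. Then follow $Y^A$, forwards or backwards, until $y_3=0$. Call the resulting point $\Phi^A(z)\in\Pi^A$. By \eqref{signs}, both intersections exist and are unique and transversal. Thus $\Phi^A$ is $C^1$ and is the identity on $\Pi^A$. On bounded sets it is $C^1$-close to the linear map $\bar\Phi^A$ obtained from the reference data.

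The form $\pi^A$ vanishes at $A$ and $\hat A$. It equals $b$ on $\Pi^A$ and $\lambda b$ on $\Pi^B$. Together with \eqref{cycle}, this shows that the restriction $\bar\Phi^A:\Pi^B\to\Pi^A$
\begin{equation}\label{linear}
\text{multiplies $b$ by $\lambda$ and maps }(t,a,0)\text{ to }(t+a,\kappa a,0).
\end{equation}
All points used below lie in a bounded set determined by the reference data. Let $\chi$ be a fixed smooth function with compact support, equal to $1$ on a ball containing that set. Put
$$P^A=\big(\bar\Phi^A+\chi\,(\Phi^A-\bar\Phi^A)\big)\big|_{\Pi^B}.$$
The maps $P^A:\Pi^B\to\Pi^A$ and $P^B:\Pi^A\to\Pi^B$ are diffeomorphisms, uniformly $C^1$-close to linear ones. They fix every point of the line $\{y=0\}$.

We use the following form of the invariant manifold theorem \cite[Theorem 5.1]{HPS}. Let $L$ be a linear automorphism of $E_1\oplus E_2$ preserving both summands, whose eigenvalues have modulus $>\varrho$ on $E_1$ and $<\varrho$ on $E_2$. Let $Q$ be a $C^1$ map with $Q(0)=0$ and $\sup|\nabla Q-L|$ small. Then $\{z:\sup_{k\ge0}\varrho^k|Q^{-k}(z)|<\infty\}$ is a $Q$-invariant $C^1$ graph over $E_1$, whose slope tends to zero with $\sup|\nabla Q-L|$.

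We apply this to $Q=P^A\circ P^B$, with $E_1=\{b=0\}$ and $\lambda^2<\varrho<1$. This is possible because, by \eqref{linear}, the reference map has eigenvalues $1,\kappa^2$ on $E_1$, and its third eigenvalue is $\lambda^2$. We obtain a surface $\Gamma^A\subset\Pi^A$, which contains all fixed points of $Q$. Put $\Gamma^B=P^B(\Gamma^A)$, so that $P^A(\Gamma^B)=\Gamma^A$. Both surfaces are graphs of $C^1$ functions:
\begin{equation}\label{graph}
\Gamma^A=\{b=\gamma^A(t,a)\},\qquad\gamma^A(t,0)=0,\qquad\sup|\nabla\gamma^A|=o(1),
\end{equation}
and likewise for $\Gamma^B$. Our barrier functions are
$$h^A=\big(b-\gamma^A(t,a)\big)\circ\Phi^A,\qquad h^B=\big(b-\gamma^B(t,a)\big)\circ\Phi^B .$$
On bounded sets they are $C^1$-close to $\pi^A$ and $\pi^B$. The zero set of $h^A$ in $\Pi^A$ is $\Gamma^A$.

\begin{proposition}\label{barrier}
The following statements and their mirrors hold.
\begin{itemize}
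\item[{\bf(a)}] Along any process in $\Omega$, at almost every time at which $y_2>0$,
$$\frac d{dt}h^A(z(t))\le-c\,\big(|u-u^A|+\xi_3+\xi_4\big).$$
\item[{\bf(b)}] For each $z\in\Omega$ with $y_2=0$ there is $\lambda_z\in\,]0,1[$ such that
$$h^A(z)\le\lambda_zh^B(z)-c\,y_4 .$$
\end{itemize}
\end{proposition}
\begin{proof}
(a) The map $\Phi^A$ is constant along the orbits of $X^A$, and along the orbits of $Y^A$ in $\{y_1=0\}$. Hence
$$\langle\nabla h^A,X^A\rangle=0,\qquad\langle\nabla_yh^A,N_1\rangle=0\ \text{ on }\{y_1=0\}.$$
Since $\xi_2=0$ when $y_2>0$, we get
$$\frac d{dt}h^A=\langle\nabla_yh^A,F(z,u)-F(z,u^A)\rangle+\sum_{j=3,4}\xi_j\langle\nabla_yh^A,N_j\rangle .$$
The coefficients of $\xi_3,\xi_4$ equal $\pi^A(g_j)+o(1)\le-c$. By \eqref{Dineq}, the partial derivatives of $\langle\nabla_yh^A,F\rangle$ in $u_1$ and $u_2$ are
$$-\pi^A(D)+o(1)\ge c\qquad\text{and}\qquad\pi^A(B)-\pi^A(D)+o(1)\le-c .$$
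As $u_1\le1$ and $u_2\ge0$, this proves (a).

(b) Let $z^\circ\in\Pi^B$ be $z$ with $y_4$ replaced by $0$. Let $z^*$ be the point of $\Gamma^B$ with the same coordinates $(t,a)$ as $z^\circ$. Both $h^A$ and $h^B$ vanish at $z^*$, because $P^A(\Gamma^B)=\Gamma^A$. On $\Pi^B$ their derivatives in $b$ are $\lambda+o(1)$ and $1$. So $h^A(z^\circ)=\lambda_zh^B(z^\circ)$ with $\lambda_z=\lambda+o(1)$. On the segment from $z^\circ$ to $z$,
$$\partial_{y_4}(h^A-\lambda_zh^B)=-1+\lambda^2+o(1)\le-c .$$
Integrating along this segment gives (b).
\end{proof}

\section{Chattering for $(P)$}\label{Chat}

We now solve $(P)$ for data satisfying \eqref{close}. The first step is to confine the trajectories. Note that $h^A$ and $h^B$ both equal $-(1+\lambda)+o(1)<0$ at the initial point.

\begin{lemma}\label{inv}
Along every process from $x_0$ we have $h^A\le0$ and $h^B\le0$.
\end{lemma}
\begin{proof}
The function $m(t)=\max\{h^A(z(t)),h^B(z(t))\}$ is Lipschitz. Suppose that $m=h^A>0$ at some time. If $y_2=0$ there, Proposition \ref{barrier}(b) would give $h^B>h^A$. So $y_2>0$, and Proposition \ref{barrier}(a) shows that $\dot m\le0$ a.e.\ on $\{m=h^A>0\}$. With the mirror statement, $\dot m\le0$ a.e.\ on $\{m>0\}$. Since $m(0)\le0$, this set is empty.
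\end{proof}

Next we show that a point of $\Gamma^A$ other than the corner can be reached only by chattering.

\begin{lemma}\label{rigid}
Let a process from $x_0$ satisfy $z(T)\in\Gamma^A$ and $y_2(T)>0$. Then there are times $T=s_0>s_1>s_2>\cdots$, decreasing to some $t^*$ with $y(t^*)=0$, such that
\begin{equation}\label{chatter}
u=u^A\ \text{ a.e.\ on }[s_{2k+1},s_{2k}],\qquad u=u^B\ \text{ a.e.\ on }[s_{2k+2},s_{2k+1}],\qquad k\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $z(s)\in\Gamma^A$ and $y_2(s)>0$. Let $s'\in[0,s[$ be the least time such that $y_2>0$ on $]s',s]$. On $[s',s]$ the function $h^A(z(t))$ is nonincreasing and nonpositive, and it ends at $0$. So it vanishes identically, and Proposition \ref{barrier}(a) gives
$$u=u^A,\qquad\xi_2=\xi_3=\xi_4=0\qquad\text{a.e.\ on }[s',s].$$
Since $h^A(z(0))<0$, we have $s'>0$, and hence $y_2(s')=0$. Proposition \ref{barrier}(b) and Lemma \ref{inv} now force $y_4(s')=0$ and $h^B(z(s'))=0$. That is, $z(s')\in\Gamma^B$.

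Almost everywhere on $[s',s]$, the velocity $\dot z$ equals $X^A$ if $y_1>0$ and $Y^A$ if $y_1=0$. By \eqref{signs}, $y_3$ is strictly decreasing, so $y_3(s')>0$. By \eqref{graph}, a point of $\Gamma^B$ with $y_1=0$ has $y_3=0$. Therefore $y_1(s')>0$.

We are thus in the mirror of the situation we started from, and the argument repeats indefinitely. The points $z(s_k)$ lie alternately in $\Pi^A$ and $\Pi^B$, so their limit has $y=0$.
\end{proof}

Such points are indeed reached.

\begin{lemma}\label{reach}
Every $z_0\in\Gamma^A$ with $t=T$ and $0<y_2\le2$ is the end point of a process from $x_0$.
\end{lemma}
\begin{proof}
Put $z_1=(P^A)^{-1}(z_0)\in\Gamma^B$, $z_2=(P^B)^{-1}(z_1)\in\Gamma^A$, and so on. Let $(t_k,a_k,b_k)$ be the coordinates of $z_k$. By \eqref{graph}, $b_k=o(1)a_k$. The difference $P^A-\bar\Phi^A$ vanishes on $\{y=0\}$ and has uniformly small derivative. So \eqref{linear} gives, uniformly in $k$,
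$$a_k=(\kappa+o(1))\,a_{k+1},\qquad t_k-t_{k+1}=(1+o(1))\,a_{k+1}.$$
Since $\kappa\ge2$, we have $a_k\downarrow0$ and $t_k\downarrow t^*>T-3=T_1$. In particular, the $z_k$ lie where $\chi=1$.

Let $z_{k+1}\in\Gamma^B$. Its $y$-component is $a_{k+1}(e^B+o(1))$. By \eqref{cycle}, the two legs of the path defining $z_k=\Phi^A(z_{k+1})$ have durations $(\tau+o(1))a_{k+1}$ and $(1-\tau+o(1))a_{k+1}$, so both run forwards in time. By \eqref{signs}, $y_2$ and $y_4$ increase from $0$ along this path, and $y_3$ decreases to $0$. The slack $y_1$ decreases to $0$ and then stays there, with reaction $\xi^A>0$. So the path solves \eqref{ysys} with $u=u^A$. The remaining steps are mirrors of this one.

Concatenating all these paths gives a Lipschitz trajectory from $(t^*,0)$ to $z_0$. On $[0,t^*]$ we use the process of Lemma \ref{hold}.
\end{proof}

It remains to minimize the cost. Let $y$ be the final state of any process from $x_0$, and put
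$$w=y_1+y_3-h^A(T,y),\qquad y^\circ=\big(0,\ y_2,\ 0,\ y_2-\gamma^A(T,y_2)\big).$$
Then $(T,y^\circ)\in\Gamma^A$. By Lemma \ref{inv}, $w$ is a sum of three nonnegative terms. Since $h^A(T,y^\circ)=0$ and $\partial_{y_4}h^A=-1+o(1)$, we have $c\,|y-y^\circ|\le w$.

By \eqref{data}, the function $\phi-(y_1+y_3-h^A(T,\cdot))$ is $C^1$-close to $(y_2-1)^2$. Its partial derivatives in $y_1,y_3,y_4$ are therefore $o(1)$, and
\begin{equation}\label{cost}
\phi(y)\ge\phi(y^\circ)+w-o(1)|y-y^\circ|\ge\phi(y^\circ)+w/2 .
\end{equation}
As a function of $y_2\in[0,R]$, $\phi(y^\circ)$ is continuous and equals $(y_2-1)^2+o(1)$. So its minimum is attained, and only at points of $[1/2,2]$. By Lemma \ref{reach}, this minimum is the cost of a process, which is optimal by \eqref{cost}. Inequality \eqref{cost} also shows that every optimal process has $w=0$ and $y_2(T)\in[1/2,2]$. Hence Lemma \ref{rigid} applies to it. Recalling Lemma \ref{geom}, we have proved our main result.

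\begin{theorem}\label{main}
Let the cone $\bar C\subset R^4$ satisfy A1 or, more generally, A2. Let $U=[0,1]^2$ and let the reference data be given by \eqref{data}. There exist $T>0$ and $\varepsilon>0$ such that, for all data $f(t,x,u)$, $\psi^i(t,x)$, $\phi$ and $x_0$ satisfying \eqref{close},
\begin{itemize}
\item[{\bf a)}] problem $(P)$ has a global solution;
\item[{\bf b)}] every globally optimal trajectory is at the corner of $C(t^*)$ at some time $t^*\in\,]0,T[$;
\item[{\bf c)}] on $]t^*,T]$ its control alternates between $(1,0)$ and $(0,1)$ as in \eqref{chatter}, with switching times $s_k\downarrow t^*$.
\end{itemize}
In particular, none of these problems has a piecewise continuous optimal control.
\end{theorem}

No convexity of $f(t,x,U)$ was needed. The second control served only to bring the state to the corner and keep it there until the right moment. If the state starts at the corner and the final time is free, one control is enough.

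\begin{corollary}\label{scalar}
Assume A1 or A2. Let $f,\psi^i,\phi$ be independent of $t$ and sufficiently close to the reference data in the norms of \eqref{close}. Let $x(0)$ be the corner of $C$, and restrict the control to $u=(v,1-v)$, $v\in[0,1]$. Then the problem of minimizing $\phi(x(T))$ over $v(\cdot)$ and $T\in[0,3]$ has a solution, and every optimal $v$ alternates infinitely often between $0$ and $1$.
\end{corollary}
\begin{proof}
Carry out the construction without the coordinate $t$. The reference map then has eigenvalues $\kappa^2$ and $\lambda^2$, and $\Gamma^A,\Gamma^B$ are curves. Proposition \ref{barrier} is unchanged. Lemma \ref{inv} holds because $h^A=h^B=0$ at the corner. In Lemma \ref{rigid}, the inequality $h^A(z(0))<0$ was used only to obtain $y_2(s')=0$, which now holds also when $s'=0$. The concatenation in Lemma \ref{reach} starts at the corner, uses only $u^A$ and $u^B$, and lasts less than $3$. The conclusion follows from \eqref{cost} as before.
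\end{proof}

\section{Examples}\label{Ex}

\noindent{\bf An explicit problem and its multipliers}

Let $\bar C$ be the product of two obtuse wedges, with normals
$$n_1=(1,1,0,0),\quad n_2=(0,0,1,1),\quad n_3=(0,0,2,-1),\quad n_4=(2,-1,0,0).$$
For $\lambda=1/2$, the products $\langle p^A,n_j\rangle$ are $0,\ 3/2,\ -3/2,\ -9/2$, and those of $p^B$ are their mirrors. So A2 holds. With $\kappa=2$, $\delta=1/2$ and $\nu_3=\nu_4=1/32$, we obtain
$$A=(-2,2,-1,\tfrac32),\qquad B=(2,-2,\tfrac32,-1),\qquad D=-\tfrac1{32}(17,17,13,13).$$
In the reference problem, every optimal trajectory leaves the corner for the last time at $t^*=T-1$, and its control switches at $s_k=t^*+2^{-k}$, $k\ge1$. We have $y(s_k)=2^{-k}e^A$ for even $k$ and $y(s_k)=2^{-k}e^B$ for odd $k$.

An adjoint arc in the sense of \cite{PFS} is given by $p=0$ on $[0,t^*]$, $p(T)=-\nabla\bar\phi=p^A-n_1-n_3$, and, on $[s_{k+1},s_k[$,
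$$p=2^{-k}p^A\quad(k\text{ even}),\qquad p=2^{-k}p^B\quad(k\text{ odd}).$$
Its jump at $s_k$, $k\ge1$, is $\frac32\,2^{-k}(n_2-n_4)$ for odd $k$ and $\frac32\,2^{-k}(n_1-n_3)$ for even $k$. Thus each of the four measure multipliers has infinitely many atoms, and the backward analysis of the adjoint, arc by arc, never terminates.

\medskip
\noindent{\bf Accumulation of arbitrary order}

Theorem \ref{structure} gives $\Sigma(u)^{(n)}=\emptyset$ in $R^n$. We finish by showing that the order must be allowed to grow linearly with $n$. The construction borrows the idea of a continuous Petri net with inhibitor arcs \cite{DA}.

\begin{theorem}\label{iterated}
Let $k\ge1$ and $\sigma>0$. Let $C\subset R^{9k}$ be the product of $3k$ half-lines and $3k$ copies of the wedge $\{(p,q):p\ge0,\ \sigma p+q\ge0\}$. There is a problem $(P)$ on $C$, with $T=1$, $U=[0,1]^{3k}$, and $f=f(u)$ and $\phi$ linear, which has a solution and in which every optimal control satisfies $\Sigma(u)^{(k)}\ne\emptyset$.
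\end{theorem}
\begin{proof}
\emph{Step 1: an auxiliary system.} For each level $\ell=1,\ldots,k$, take states $a_\ell,b_\ell,c_\ell\ge0$ and controls $\alpha_\ell,\beta_\ell,\gamma_\ell\in[0,1]$ with
\begin{equation}\label{net}
\dot a_\ell=\gamma_\ell+\alpha_{\ell+1}-3\alpha_\ell,\qquad\dot b_\ell=\alpha_\ell-3\beta_\ell,\qquad\dot c_\ell=\beta_\ell-3\gamma_\ell .
\end{equation}
Put $M_\ell=a_\ell+b_\ell+c_\ell$ and $d_\ell=a_{\ell+1}+b_{\ell+1}$, with $\alpha_{k+1}=d_k=M_0=0$. We require that, almost everywhere,
\begin{equation}\label{guards}
\alpha_\ell(c_\ell+d_\ell)=\beta_\ell(a_\ell+d_\ell)=\gamma_\ell(b_\ell+d_\ell+M_{\ell-1})=0 .
\end{equation}
Initially $a_k=1$ and all other states vanish. At time $1$ all states must vanish.

This system has a solution. Suppose that $d_\ell=0$ and that $a_\ell$ is the only nonzero state of the levels $\le\ell$. Switch on one control at a time, as follows. Use $\alpha_\ell=1$ until $a_\ell=0$, and then $\beta_\ell=1$ until $b_\ell=0$. Empty the lower levels by the same procedure. Then use $\gamma_\ell=1$ until $c_\ell=0$. This respects \eqref{guards} and divides $a_\ell$ by $27$, and repeating it infinitely often empties level $\ell$. The sum of all states decreases at rate at least $1$ throughout. So the procedure for $\ell=k$ ends by time $1$, after which we set all controls to zero.

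\emph{Step 2: every solution has $\Sigma(u)^{(k)}\ne\emptyset$.} Call $t$ an $\ell$-extinction if $M_\ell(t)=0$ and $M_\ell>0$ on some interval $[s,t[$. There is a $k$-extinction, so it suffices to show that $\ell$-extinctions lie in $\Sigma(u)^{(\ell)}$. Integrating \eqref{net} over such an interval gives
$$3\!\int\!\alpha_\ell\ge a_\ell(s)+\!\int\!\gamma_\ell,\qquad3\!\int\!\beta_\ell=b_\ell(s)+\!\int\!\alpha_\ell,\qquad3\!\int\!\gamma_\ell=c_\ell(s)+\!\int\!\beta_\ell .$$
So all three integrals are positive, however close $s$ is to $t$. If $u$ were constant on $]s,t[$, then \eqref{guards} would give $M_\ell=0$ there. Hence $t\in\Sigma(u)'$, which settles $\ell=1$.

Let $\ell\ge2$. Choose in $]s,t[$ a density point of $\{\alpha_\ell>0\}$ at which $c_\ell=0$. Near this point $d_{\ell-1}>0$, so the controls of level $\ell-1$ vanish and $\dot M_{\ell-1}=\alpha_\ell$. Thus $M_{\ell-1}(s')>0$ for some $s'\in\,]s,t[$. Since $\gamma_\ell$ has positive integral over $]s',t[$, \eqref{guards} shows that $M_{\ell-1}$ vanishes somewhere in that interval. So $]s,t[$ contains an $(\ell-1)$-extinction, and the claim follows by induction.

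\emph{Step 3: realization as a sweeping process.} Write \eqref{net} as $\dot z=Eu$, with $z\in R^{3k}$, and \eqref{guards} as $u_jl_j(z)=0$, $j=1,\ldots,3k$. The linear forms $l_j$ have nonnegative coefficients, and every coordinate of $z$ occurs in one of them.

Let $z$ range over the half-lines and $(p_j,q_j)$ over the $j$-th wedge. Define the corresponding components of $f$ to be $Eu$, $l_j(Eu)-u_j$ and $-\sigma l_j(Eu)$. With reactions $\zeta,\xi_j,\eta_j\ge0$, the process satisfies
$$\dot z=Eu+\zeta,\qquad\dot p_j=l_j(Eu)-u_j+\xi_j+\sigma\eta_j,\qquad\dot q_j=-\sigma l_j(Eu)+\eta_j .$$
Take $z(0)$ as in Step 1, $p_j(0)=l_j(z(0))$ and $q_j(0)=-\sigma l_j(z(0))$. Let
$$\phi=\sum_iz_i+\sum_j\big(q_j+\sigma l_j(z)\big).$$
The function $q_j+\sigma l_j(z)$ starts at $0$ and has derivative $\eta_j+\sigma l_j(\zeta)\ge0$. So the cost is nonnegative, and it vanishes exactly when $z(1)=0$ and $\zeta=\eta=0$.

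Each solution of the auxiliary system gives a process of cost zero, with $p_j=l_j(z)$, $q_j=-\sigma l_j(z)$ and $\xi_j=u_j$. Conversely, let the cost be zero. Then $q_j=-\sigma l_j(z)$, so the constraint $\sigma p_j+q_j\ge0$ reads $p_j-l_j(z)\ge0$. This difference starts at $0$ and has derivative $\xi_j-u_j$. Where it is positive we have $p_j>0$, hence $\xi_j=0$. So it vanishes identically. Therefore $\xi_j=u_j$ and $u_jl_j(z)=\xi_jp_j=0$.

The optimal controls are thus exactly those of the auxiliary system, and Step 2 completes the proof.
\end{proof}

\end{document}
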